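\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Select}{\mathsf{Select}}

\title{Private Learning from Global Stability\\ with Exponentially Fewer Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a class which has a globally stable learner with stability $\eta$ and sample size $m$ can be learned with approximate differential privacy from $\tilde O(\eta^{-2}\log m)$ examples. Earlier conversions, starting with that of Bun, Livni and Moran (FOCS 2020), need at least $m$ examples. When $\eta>1/3$ we improve the bound to $\tilde O(\log^* m)$, which is optimal up to lower-order factors. The results hold for total, partial and multiclass concept classes.

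The main tool is the topological Tverberg theorem. It forces a stable learner to produce a common hypothesis from many disjoint pieces of the input, even when each piece is far smaller than the sample that the learner was designed for.
\end{abstract}

\section{Introduction}

This paper asks how many examples are needed to turn a stable learner into a private one.

\paragraph{Differentially-Private Learning.}
A private learner~\cite{DMNS06,KLNRS11} must find an accurate hypothesis while its output distribution depends little on any single example. A total binary class admits such a learner exactly when its Littlestone dimension is finite~\cite{ALMM19,BLM20}. The general upper bound on the sample complexity has since dropped from doubly exponential in this dimension to polynomial~\cite{GGKM21,Lyu25}, and then to nearly linear~\cite{MY26}. Dharangutte and Sanyal~\cite{DS27} characterize the sample complexity by a measure of stability under deletions.

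Many classes are much cheaper than their Littlestone dimension suggests. Thresholds on $T$ points need only $\tilde\Theta(\log^* T)$ examples~\cite{ALMM19,CLNSS23}, and a similar bound holds for every class of VC dimension one~\cite{Yan25}. Bun, Livni and Moran~\cite{BLM20} asked whether $\poly(\VC,\log^*\Ldim)$ examples always suffice. Stemmer and Tsfadia~\cite{ST26} recently showed that they do not, already at VC dimension two. So a small VC dimension does not explain these savings, and one would like to know what does.

\paragraph{Global Stability.}
A learner is \emph{$\eta$-globally stable} if, under every realizable distribution, it returns one particular accurate hypothesis with probability at least $\eta$. The notion was introduced in~\cite{BLM20} as a bridge from online learning to privacy. Chase, Moran and Yehudayoff~\cite{CMY23} showed that the best achievable value of $1/\eta$ is the \emph{list replicability number} of the class, and that it is at least the VC dimension. This number is two for thresholds on a finite domain~\cite{CMY23}, and at most $d$ for homogeneous halfspaces on a finite subset of $\mathbb{R}^d$~\cite{BHHLT25}. It is therefore a natural candidate to replace the VC dimension in the question above.

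The obstacle is the sample size $m$ of the stable learner. Learners with the best stability typically estimate many probabilities to high precision, so $m$ is large. The conversion of~\cite{BLM20} runs the learner on disjoint batches and releases a frequent output, at a cost of about $m/\eta$ examples. Later conversions from related notions~\cite{GKM21,BGH+23} also use disjoint batches, and they too need at least $m$ examples. This looks unavoidable, since the learner promises nothing until it has seen $m$ independent examples.

\paragraph{Topology.}
We show that it can be avoided. The learner's promise also applies to distributions supported on the training set, and from these we can draw as many examples as we like. The promise then defines a continuous map from a high-dimensional simplex to a space of dimension $O(1/\eta)$. Maps and covers of this kind underlie the topological lower bounds on list replicability~\cite{CMY23,CCMY24,BHHLT25}. Here we use one to build an algorithm. Such a map must send many disjoint faces to a common point, and a hypothesis shared by many disjoint parts of the data can be released privately.

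\paragraph{Organization.}
Section~\ref{sec:results} states the results and Section~\ref{sec:overview} sketches the proofs. Sections~\ref{sec:prelim}--\ref{sec:lower} give the proofs in full, and Section~\ref{sec:conc} lists open questions.

\subsection{Main Results}\label{sec:results}

An \emph{$(m,\eta,\alpha)$-globally stable learner} uses $m$ examples and returns, with probability at least $\eta$, a fixed hypothesis of loss at most $\alpha$. See Section~\ref{sec:prelim} for the definitions. The class may be infinite, its concepts may be partial, and the label set is arbitrary.

\begin{theorem}[Logarithmic Conversion]\label{thm:main}
Suppose that $\cH$ has an $(m,\eta,\alpha)$-globally stable learner, and let $\eps,\delta,\beta\in(0,1)$. For some
\[
n=O\!\left(\frac{\log(2/\eta)}{\eta\,\alpha\,\eps}\left(\frac1\eta\log\frac{2m}{\eta\eps}+\log\frac1{\beta\delta}\right)\right)
\]
there is an $(\eps,\delta)$-differentially private algorithm which, given $n$ examples from any realizable distribution $\cD$, outputs $h$ with $\loss_\cD(h)\le3\alpha$ with probability at least $1-\beta$.
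\end{theorem}

The hidden constant is absolute, and no dimension of $\cH$ appears in the bound. In comparison, the leading term of the conversion in~\cite{BLM20} is $m\log(1/\eta\beta\delta)/(\eta\eps)$.

When the stability exceeds $1/3$, the logarithm can be replaced by the iterated logarithm. This covers every class of list replicability number two.

\begin{theorem}[Log-Star Conversion]\label{thm:logstar}
Suppose that $\cH$ has an $(m,\frac13+\gamma,\alpha)$-globally stable learner with $\gamma>0$. Let $\eps,\delta\in(0,1)$ and $k=2+\log^*(m/\gamma)$. For some
\[
n=O\!\left(\frac{k\log^2(k/\eps\delta)}{\alpha\eps}\right)
\]
there is an $(\eps,\delta)$-differentially private algorithm which, given $n$ examples from any realizable distribution $\cD$, outputs $h$ with $\loss_\cD(h)\le 3\alpha$ with probability at least $15/16$.
\end{theorem}

\subsubsection{The Price of a Small $\delta$}

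In Theorem~\ref{thm:main} the terms involving $m$ and $\delta$ are added, whereas in the earlier conversions they are multiplied. Hence the marginal cost of decreasing $\delta$ does not depend on $m$ at all. The following is immediate.

\begin{corollary}\label{cor:delta}
Suppose that $\cH$ has an $(m,\eta,\alpha)$-globally stable learner for some finite $m$. Fix $\eps,\beta\in(0,1)$, and let $n(\delta)$ be the sample complexity of learning $\cH$ with $(\eps,\delta)$-privacy, loss $3\alpha$ and confidence $1-\beta$. Then
\[
\limsup_{\delta\to0}\frac{n(\delta)}{\log(1/\delta)}=O\!\left(\frac{\log(2/\eta)}{\eta\,\alpha\,\eps}\right).
\]
\end{corollary}

\subsubsection{Tightness}

Both parameters of the stable learner have to appear in the bound.

\begin{proposition}\label{prop:lower}
Let $\alpha=1/48$.
\begin{enumerate}
\item For arbitrarily large $m$ there is a class with an $(m,0.45,\alpha)$-globally stable learner such that learning it from $n$ examples with loss $1/16$, confidence $15/16$ and $(0.1,c/(n^2\log n))$-privacy requires $n=\Omega(\log^* m)$. Here $c>0$ is an absolute constant.
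\item For every $d$ there is a class with a $(\poly(d),0.9/(d+1),\alpha)$-globally stable learner such that learning it with loss $1/16$ and confidence $15/16$ requires $\Omega(d)$ examples.
\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:logstar} is optimal up to a factor polynomial in $\log\log^* m$, and the exponent of $1/\eta$ in Theorem~\ref{thm:main} cannot be lowered below one.

Our results fall short of a log-star bound for every $\eta$: when $\eta\le1/3$, the gap between $\log m$ and $\log^* m$ remains open. They also do not improve the worst-case bound of~\cite{MY26} in terms of the Littlestone dimension, which is tight~\cite{ST26}. We make no claim of computational efficiency.

\section{Proof Overview}\label{sec:overview}

Split the input into $N$ small blocks. Every point $\lambda$ of the simplex with $N$ vertices describes a mixture of the blocks, and this mixture is a realizable distribution. For a set $F$ of blocks, let $\Lambda(F)$ be the list of hypotheses which are accurate and frequent outputs of the stable learner on some mixture of the blocks in $F$. A learner that sees $m$ examples cannot distinguish mixtures at distance much less than $1/m$. Hence $\Lambda(F)$ has roughly $m^{|F|}$ members at most.

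\subsection{Step 1: Global Stability $\implies$ Coincidences}

At any one mixture only $O(1/\eta)$ hypotheses are frequent. Place the hypotheses in general position in a Euclidean space of dimension $O(1/\eta)$, and send each mixture to a weighted average of its frequent hypotheses. This map is continuous, and the image of a mixture determines the hypotheses that were averaged. If $N\approx r/\eta$, the topological Tverberg theorem gives $r$ disjoint faces whose images meet. Half of these faces have $O(1/\eta)$ vertices. So one hypothesis lies in the lists of $r/2$ disjoint small sets of blocks.

\subsection{Step 2: Coincidences $\implies$ Private Learning}

Score a hypothesis by the largest number of disjoint small sets that list it. One example changes a score by at most one. The logarithm of the number of hypotheses with positive score is about $\eta^{-1}\log m$, so a variant of the exponential mechanism finds a high score once $r\approx\eta^{-1}\log m$. A hypothesis with a high score is also accurate: it is drawn from a list that depends on a few blocks, and yet it fits many other blocks.

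\subsection{The Log-Star Bound}

When $\eta>1/3$, at most two hypotheses are frequent at any mixture. The simplex then maps to a graph, and the map lifts to a tree. We privately estimate the order of magnitude of the central part of this tree, which is an interior point problem on $O(\log(m/\gamma))$ values. We then mark hypotheses at random, at the matching rate. A marked hypothesis nearest to the center appears in lists of constant size, and Step 2 applies.

\section{Preliminaries}\label{sec:prelim}

\subsection{PAC Learning and Global Stability}

Let $X$ be a domain and $Y$ a set of labels. A \emph{class} $\cH$ is a set of total or partial functions from $X$ to $Y$, and a \emph{hypothesis} is any total function $h:X\to Y$. We write $\loss_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. For a sample $B$, the quantity $\loss_B(h)$ is the loss under the uniform distribution on the entries of $B$.

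A sample is \emph{realizable} if some member of $\cH$ is defined and correct on all of it. A distribution is realizable if its finite samples are almost surely realizable. In particular, every distribution supported on a realizable sample is realizable. We assume, as usual, that the events we discuss are measurable.

\begin{definition}[Globally Stable Learner~\cite{BLM20}]\label{def:gs}
Let $\eta\in(0,1]$ and $\alpha\in(0,1)$. A randomized algorithm $G:(X\times Y)^m\to Y^X$ is an \emph{$(m,\eta,\alpha)$-globally stable learner} for $\cH$ if every realizable distribution $\cD$ has a hypothesis $h$ with
\[
\Pr_{S\sim\cD^m}[G(S)=h]\ge\eta\qquad\text{and}\qquad\loss_\cD(h)\le\alpha .
\]
\end{definition}

We use this guarantee only for finitely supported distributions. Put $p_h(\cD)=\Pr_{S\sim\cD^m}[G(S)=h]$. Coupling the $m$ examples one by one gives
\begin{equation}\label{eq:lip}
|p_h(\cD)-p_h(\cD')|\le m\cdot d_{\mathrm{TV}}(\cD,\cD').
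\end{equation}

\subsection{Differential Privacy}

An algorithm $A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta$ for every event $E$ and all samples $S,S'$ that differ in one entry. The samples need not be realizable. The next result is used only for Theorem~\ref{thm:logstar}.

\begin{lemma}[Interior Point~\cite{CLNSS23}]\label{lem:ip}
Let $J\ge1$ and $k=2+\log^*J$. For some $t=O(k\log^2(k/\delta)/\eps)$ there is an $(\eps,\delta)$-differentially private algorithm which, given a multiset of at least $t$ elements of $\{0,\dots,J\}$, returns with probability at least $0.99$ an integer between their minimum and their maximum.
\end{lemma}

\subsection{The Topological Tverberg Theorem}

For a nonempty $F\subseteq[N]$, let $\Delta_F$ be the set of probability vectors in $\mathbb{R}^N$ that are supported on $F$.

\begin{theorem}[B\'ar\'any, Shlosman and Sz\H{u}cs~\cite{BSS81}]\label{thm:tverberg}
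Let $r$ be a prime, let $d\ge1$, and let $N\ge(r-1)(d+1)+1$. For every continuous $f:\Delta_{[N]}\to\mathbb{R}^d$ there are pairwise disjoint nonempty sets $F_1,\dots,F_r\subseteq[N]$ and points $\lambda^i\in\Delta_{F_i}$ such that $f(\lambda^1)=\dots=f(\lambda^r)$.
\end{theorem}

We need the theorem for maps into a simplicial complex, and we obtain this by the standard device of embedding the complex along the moment curve. Karasev~\cite{Kar12} gives related statements for general finite-dimensional targets. The closest use of such geometry in private learning is affine: Beimel, Moran, Nissim and Stemmer~\cite{BMNS19} learn halfspaces through centerpoints.

\section{Global Stability Implies Coincidences}\label{sec:coin}

\subsection{Theorem Statement}

Fix an $(m,\eta,\alpha)$-globally stable learner $G$ and set $L=\lceil2/\eta\rceil$. Let $B_1,\dots,B_N$ be samples, which we call \emph{blocks}. For $\lambda\in\Delta_{[N]}$, the distribution $\cD_\lambda$ draws $i\sim\lambda$ and returns a uniform entry of $B_i$. For a nonempty $F\subseteq[N]$ define
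\begin{equation}\label{eq:list}
\Lambda(F)=\bigl\{h:\ p_h(\cD_\lambda)>\eta/2\ \text{ and }\ \loss_{\cD_\lambda}(h)<2\alpha\ \text{ for some }\lambda\in\Delta_F\bigr\}.
\end{equation}
This list depends only on the blocks indexed by $F$, and it is defined whether or not they are realizable.

\begin{theorem}[Coincidences]\label{thm:coin}
Let $r$ be a prime and $N=2Lr$. If the concatenation of $B_1,\dots,B_N$ is realizable, then some hypothesis belongs to $\Lambda(F)$ for at least $r/2$ pairwise disjoint sets $F$ of size at most $4L$.
\end{theorem}

\subsection{The Size of the Lists}

\begin{lemma}\label{lem:size}
For any blocks and any nonempty $F\subseteq[N]$,
\[
|\Lambda(F)|\le 2L\,\bigl(2mL|F|+1\bigr)^{|F|}.
\]
\end{lemma}

\begin{proof}
Let $M=2mL|F|$. Call $\mu\in\Delta_F$ a grid point if its coordinates are multiples of $1/M$. There are at most $(M+1)^{|F|}$ grid points.

Suppose that $\lambda$ witnesses $h\in\Lambda(F)$. Round each coordinate of $\lambda$ up or down to obtain a grid point $\mu$. Then $d_{\mathrm{TV}}(\cD_\lambda,\cD_\mu)\le|F|/M$, and \eqref{eq:lip} gives
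\[
p_h(\cD_\mu)>\frac\eta2-\frac1{2L}\ge\frac\eta4 .
\]
For a given $\mu$, fewer than $4/\eta\le2L$ hypotheses satisfy this inequality.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:coin}}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
The set $V=\Lambda([N])$ is finite by Lemma~\ref{lem:size}. For $h\in V$ and $\lambda\in\Delta_{[N]}$ let
\[
w_h(\lambda)=\max\{0,\ p_h(\cD_\lambda)-\eta/2\}\cdot\max\{0,\ 2\alpha-\loss_{\cD_\lambda}(h)\}.
\]
These weights have three properties.
\begin{enumerate}
\item Each $w_h$ is continuous, by \eqref{eq:lip} and because the loss is linear in $\lambda$.
\item At every $\lambda$ some weight is positive. Indeed, $\cD_\lambda$ is realizable, so the hypothesis from Definition~\ref{def:gs} lies in $V$ and has positive weight.
\item At every $\lambda$ at most $L$ weights are positive, because $\sum_hp_h(\cD_\lambda)\le1$.
\end{enumerate}
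Hence the normalized weights $\bar w_h=w_h/\sum_{h'}w_{h'}$ are well defined and continuous. Choose distinct reals $t_h$ for $h\in V$, and define
\[
f(\lambda)=\sum_{h\in V}\bar w_h(\lambda)\cdot\bigl(t_h,t_h^2,\dots,t_h^{2L-1}\bigr)\in\mathbb{R}^{2L-1}.
\]

We claim that $f(\lambda)=f(\mu)$ implies $\bar w(\lambda)=\bar w(\mu)$. The differences $a_h=\bar w_h(\lambda)-\bar w_h(\mu)$ satisfy $\sum_ha_ht_h^j=0$ for $j=0,\dots,2L-1$, and at most $2L$ of them are nonzero. A Vandermonde matrix with distinct nodes is invertible, so they all vanish.

Since $N\ge(r-1)\cdot2L+1$, Theorem~\ref{thm:tverberg} gives disjoint sets $F_1,\dots,F_r$ and points $\lambda^i\in\Delta_{F_i}$ with a common image. Pick $h$ with $w_h(\lambda^1)>0$. By the claim, $w_h(\lambda^i)>0$ for every $i$, and so $h\in\Lambda(F_i)$ for every $i$. Finally, the sizes of the sets $F_i$ sum to at most $2Lr$, so fewer than $r/2$ of them exceed $4L$.
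\end{proof}

\section{Coincidences Imply Private Learning}\label{sec:select}

We state this step in a form that serves both main theorems.

\subsection{List Systems}

\begin{definition}[List System]\label{def:system}
Let the input consist of $N$ blocks of $b$ examples each. A \emph{list system of size $W$} is a fixed family $\cF$ of nonempty subsets of $[N]$, together with a set of hypotheses $\Lambda(F)$ for each $F\in\cF$. The set $\Lambda(F)$ may depend only on the blocks indexed by $F$. We require, for every input, that
\begin{enumerate}
\item $\sum_{F\in\cF}|\Lambda(F)|\le W$, and
\item each $h\in\Lambda(F)$ satisfies $\loss_{B_i}(h)<2\alpha$ for some $i\in F$.
\end{enumerate}
The \emph{score} $q_S(h)$ of $h$ on input $S$ is the largest number of pairwise disjoint sets $F\in\cF$ with $h\in\Lambda(F)$.
\end{definition}

\subsection{Construction of a Private Learner}

The following procedure is the exponential mechanism~\cite{MT07} with an option to abstain. Such variants for a bounded number of active candidates are well known~\cite{BNS13,GKM21,Lyu25}. We include the short analysis.

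\begin{tcolorbox}
\begin{center}{\bf Algorithm $\Select$}\end{center}
\begin{enumerate}
\item Give each hypothesis with $q_S(h)\ge1$ the weight $u_S(h)=e^{\eps q_S(h)/4}$. Give all other hypotheses weight zero.
\item Give a special symbol $\bot$ the weight $A=4W/(\eps\delta)$.
\item Output a hypothesis or $\bot$, with probability proportional to its weight.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:select}
Fix a list system of size $W\ge1$, and let $\eps,\delta,\beta\in(0,1)$. Then $\Select$ is $(\eps,\delta)$-differentially private. Suppose moreover that $r$ and $\kappa\ge1$ satisfy
\begin{equation}\label{eq:params}
r\ge\frac{16}{\eps}\ln\frac{16W}{\eps\delta\beta},\qquad N\le\kappa r,\qquad b\ge\frac6\alpha\ln(8e^2\kappa),
\end{equation}
and that the examples are drawn independently from $\cD$. Then the following holds with probability at least $1-\beta$: if some hypothesis has score at least $r/2$, then $\Select$ outputs a hypothesis $h$ with $\loss_\cD(h)\le3\alpha$.
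\end{theorem}

\begin{proof}
\emph{Privacy.} Let $S,S'$ differ in one example. The block containing that example belongs to at most one member of a disjoint family, so $|q_S(h)-q_{S'}(h)|\le1$ for all $h$. Considering the cases $q_{S'}(h)\ge1$ and $q_{S'}(h)=0$ separately, we get
\[
u_S(h)\le e^{\eps/4}\bigl(u_{S'}(h)+1[q_S(h)\ge1]\bigr).
\]
At most $W$ hypotheses have positive score on $S$. Thus $u_S(E)\le e^{\eps/4}(u_{S'}(E)+W)$ for every set $E$ of outputs.

Let $Z_S$ be the total weight on input $S$, and note that $Z_S\ge A$. The last inequality with $S$ and $S'$ exchanged gives $Z_{S'}\le e^{\eps/4}Z_S(1+W/A)\le e^{\eps/2}Z_S$. Therefore
\[
\frac{u_S(E)}{Z_S}\le e^{3\eps/4}\,\frac{u_{S'}(E)}{Z_{S'}}+e^{\eps/4}\,\frac WA\le e^{\eps}\,\frac{u_{S'}(E)}{Z_{S'}}+\delta .
\]

\emph{The output has a high score.} Suppose that some hypothesis has score at least $r/2$, so that $Z_S\ge e^{\eps r/8}$. The symbol $\bot$ and the hypotheses of score at most $r/4$ have total weight at most $A+We^{\eps r/16}\le2Ae^{\eps r/16}$. By \eqref{eq:params}, one of them is chosen with probability at most $2Ae^{-\eps r/16}\le\beta/2$.

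\emph{High scores generalize.} Let $\ell=\lceil r/8\rceil$. Say that $h$ \emph{fits} the block $B_i$ if $\loss_{B_i}(h)<2\alpha$. If $q_S(h)>r/4$, then $q_S(h)\ge\ell+1$, since $r\ge8$. By the second property of a list system, such an $h$ lies in some $\Lambda(F)$ and fits at least $\ell$ blocks outside $F$.

Fix $F\in\cF$ and condition on its blocks, which determines $\Lambda(F)$. Let $h\in\Lambda(F)$ have $\loss_\cD(h)>3\alpha$. The blocks outside $F$ are still independent samples from $\cD$, and by a Chernoff bound $h$ fits each of them with probability at most $e^{-\alpha b/6}$. So it fits at least $\ell$ of them with probability at most
\[
\binom N\ell e^{-\alpha b\ell/6}\le\bigl(8e\kappa\,e^{-\alpha b/6}\bigr)^\ell\le e^{-r/8}.
\]
Now sum over $h\in\Lambda(F)$, take expectations, and sum over $F$. The probability that some hypothesis has score above $r/4$ and loss above $3\alpha$ is at most $We^{-r/8}\le\beta/2$.
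\end{proof}

\section{Wrapping up (Proof of Theorem~\ref{thm:main})}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil2/\eta\rceil$, $\kappa=2L$ and $b=\lceil(6/\alpha)\ln(8e^2\kappa)\rceil$. For a prime $r$ chosen below, split the input into $N=2Lr$ blocks of size $b$. Let $\cF$ consist of the nonempty subsets of $[N]$ of size at most $4L$, with the lists \eqref{eq:list}.

A hypothesis with loss below $2\alpha$ on a mixture of blocks has loss below $2\alpha$ on one of them. Also $|\cF|\le N^{4L}$. By Lemma~\ref{lem:size} we therefore have a list system of size
\[
W=(2Lr)^{4L}\cdot2L\,(8mL^2+1)^{4L},\qquad\text{so that}\qquad\ln W=4L\ln r+O\bigl(L\log(mL)\bigr).
\]
The term $(64L/\eps)\ln r$ is at most $r/2$ once $r\ge C(L/\eps)\log(L/\eps)$ for a suitable absolute constant $C$. By Bertrand's postulate, \eqref{eq:params} thus holds for some prime
\[
r=O\!\left(\frac1\eps\Bigl(L\log\frac{mL}{\eps}+\log\frac1{\beta\delta}\Bigr)\right).
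\]

The learner runs $\Select$ and replaces $\bot$ by a fixed hypothesis. It is private by Theorem~\ref{thm:select}. If $\cD$ is realizable, then the input is almost surely realizable, and Theorem~\ref{thm:coin} provides a hypothesis of score at least $r/2$. Accuracy now follows from Theorem~\ref{thm:select}. The number of examples is $2Lrb$, which is within the stated bound.
\end{proof}

\section{Stability Above One Third (Proof of Theorem~\ref{thm:logstar})}\label{sec:logstar}

In this section $\eta=\frac13+\gamma$ and $M=\lceil4m/\gamma\rceil$. The idea of first choosing a scale privately goes back to~\cite{BNS13}. Yan~\cite{Yan25} uses a fixed rooted tree for classes of VC dimension one. Our tree has no root that is known in advance.

\subsection{The Tree}

\begin{lemma}\label{lem:tree}
Suppose that the concatenation of $B_1,\dots,B_N$ is realizable. There is a tree $\cT$ whose vertices are labeled by hypotheses, with vertices $t_1,\dots,t_N$ (not necessarily distinct), such that:
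\begin{enumerate}
\item The path from $t_i$ to $t_j$ has length at most $M$, and each label on it has loss at most $\alpha$ on $B_i$ or on $B_j$.
\item For every $F\subseteq[N]$, the labeled subtree spanned by $(t_i)_{i\in F}$, together with the positions of these vertices, is determined up to isomorphism by the blocks indexed by $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each finitely supported realizable distribution, fix in advance one hypothesis as in Definition~\ref{def:gs}. For $a\in[N]^M$, let $\cD_a$ be the uniform mixture of $B_{a_1},\dots,B_{a_M}$, and color $a$ by the hypothesis $c(a)$ fixed for $\cD_a$. Join two sequences by an edge if they differ in one coordinate.

If $a'$ is within distance two of $a$, then \eqref{eq:lip} gives $p_{c(a')}(\cD_a)\ge\eta-2m/M>1/3$. At most two hypotheses can have probability above $1/3$. Hence every cycle of length three or four carries at most two colors.

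Let $\cT$ be the universal cover of the complete graph on the set of colors. In this tree, a vertex labeled $h$ has exactly one neighbor with each label other than $h$. Given a starting vertex with the right label, every walk in $[N]^M$ lifts uniquely to a walk in $\cT$ with the same sequence of colors. The lift stays in place when the color does not change. A closed walk with at most two colors lifts into a single edge, so its lift is closed.

Any closed walk in $[N]^M$ can be reduced to the trivial walk by exchanging consecutive steps in different coordinates, and by merging or cancelling consecutive steps in the same coordinate. Each such operation takes place on a square, a triangle or an edge, so it preserves the endpoint of the lift. Thus every closed walk has a closed lift. We obtain a map $\varphi:[N]^M\to\cT$ such that $\varphi(a)$ has label $c(a)$, and adjacent sequences have equal or adjacent images. Put $t_i=\varphi(i,\dots,i)$.

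Changing the coordinates from $i$ to $j$ one at a time gives a walk of at most $M$ steps from $t_i$ to $t_j$. This walk visits every vertex of the path between them. Each of its colors has loss at most $\alpha$ on a mixture of $B_i$ and $B_j$, and hence on one of the two. This proves Item 1. For Item 2, the coloring of $F^M$ depends only on the blocks indexed by $F$, and its lift is determined by a starting vertex.
\end{proof}

For a nonempty $F\subseteq[N]$ and a vertex $u$, define
\[
\depth_F(u)=1-\max_K\frac{|\{i\in F:t_i\in K\}|}{|F|},\qquad C_F(\theta)=\{u:\depth_F(u)\ge\theta\}.
\]
Here $K$ ranges over the components of $\cT-u$, and an empty maximum is zero. We omit the subscript when $F=[N]$. We use three elementary facts.
\begin{itemize}
\item Some vertex has depth at least $1/2$. We call it a \emph{centroid} of $F$.
\item A vertex of positive depth lies in the subtree spanned by $(t_i)_{i\in F}$.
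\item $C_F(\theta)$ is connected. Indeed, if $u$ lies between $u_1$ and $u_2$, then each component of $\cT-u$ is contained in a component of $\cT-u_1$ or of $\cT-u_2$.
\end{itemize}

\subsection{The Algorithm}

Let $g$ be a large absolute constant, and let $b=\lceil(6/\alpha)\ln(8e^2g)\rceil$. Split the input into $N=2gr$ blocks of size $b$, and the blocks into $2r$ \emph{groups} of $g$ blocks each. Here $r$ is a multiple of five that is chosen below. By Lemma~\ref{lem:tree}, a realizable group $F$ determines its own subtree, its depths and a centroid $c_F$. A group that is not realizable reports $0$ in Step 1 and has an empty list in Step 4.

\begin{tcolorbox}
\begin{center}{\bf The Log-Star Learner}\end{center}
\begin{enumerate}
\item Each of the first $r$ groups $F$ reports $j_F=\lfloor\log_2 s_F\rfloor$, where $s_F$ is the number of distinct labels in $C_F(0.25)$.
\item Discard the $r/5$ smallest and the $r/5$ largest reports. Run the algorithm of Lemma~\ref{lem:ip} on the rest, and let $j$ be its output.
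\item \emph{Mark} each hypothesis independently with probability $\min\{1,5\cdot2^{-j}\}$.
\item Each of the last $r$ groups $F$ forms a list $\Lambda(F)$. For every $i\in F$, it includes the first $1001$ distinct marked labels on the path from $c_F$ to $t_i$, or all of them if there are fewer.
\item Run $\Select$ on these $r$ lists, and replace $\bot$ by a fixed hypothesis.
\end{enumerate}
\end{tcolorbox}

Only finitely many marks are inspected, so they can be drawn when first needed.

\begin{proof}[Proof of Theorem~\ref{thm:logstar}]
The reports lie in $\{0,\dots,J\}$ for $J=\lceil\log_2(g(M+1))\rceil$. For fixed marks, Lemma~\ref{lem:tree} shows that the lists of Step 4 form a list system of size $W=1001gr$ on the last $gr$ blocks. We can therefore choose $r=O(k\log^2(k/\eps\delta)/\eps)$ so that Lemma~\ref{lem:ip} applies to $3r/5$ reports, and \eqref{eq:params} holds for this list system with $\kappa=g$ and $\beta=0.01$. We may also assume that $r\ge10^4g$. The sample size $2grb$ is as claimed.

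\emph{Privacy.} An example in the first half affects one report, and so it changes at most one element of the trimmed multiset. It influences the output only through $j$, which is released privately. An example in the second half is used only by $\Select$, which is private for every value of $j$ and of the marks.

\emph{Most groups are representative.} Let $\cD$ be realizable, and consider the tree of the whole input. Call a group $F$ \emph{good} if $|\depth_F(u)-\depth(u)|\le0.05$ for every vertex $u$.

Each component of $\cT-u$ is one side of an edge of $\cT$. The sides of edges have VC dimension at most three, since a tree cannot split four vertices into two pairs in two different ways. Given the multiset of all blocks, each group is a uniformly random choice of $g$ of them. This is within total variation distance $g^2/N\le10^{-4}$ of sampling with replacement. By the VC uniform convergence theorem, a large enough constant $g$ makes each group good with probability at least $1-1/2000$. By Markov's inequality, with probability at least $0.99$, at least $0.9r$ groups in each half are good.

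\emph{The scale is right.} Suppose that this holds and that Step 2 returns an interior point. At least $r/5$ reports are at most $j$, and at least $r/5$ are at least $j$. So there are good groups $F,F'$ with $j_F\le j\le j_{F'}$. Goodness gives
\[
C(0.3)\subseteq C_F(0.25)\qquad\text{and}\qquad C_{F'}(0.25)\subseteq C(0.2).
\]
Hence $C(0.3)$ has fewer than $2^{j+1}$ distinct labels, and $C(0.2)$ has at least $2^j$. It follows that $C(0.2)$ has a marked label, except with probability $e^{-5}<0.01$. The expected number of marked labels in $C(0.3)$ is at most $10$, so there are at most $1000$ of them, except with probability $0.01$.

\emph{The good groups share a label.} Suppose that both of these events occur. Let $c$ be a centroid of $[N]$. Among the vertices of $C(0.2)$ with a marked label, let $u^*$ be one nearest to $c$. The path from $c$ to $u^*$ lies in $C(0.2)$, so $u^*$ is the only vertex on it with a marked label.

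Let $F$ be a good group in the second half. Then $\depth(c_F)\ge0.45$, so the path from $c_F$ to $c$ lies in $C(0.3)$. The path from $c_F$ to $u^*$ is contained in the union of these two paths, and so it carries at most $1001$ distinct marked labels. Moreover $\depth_F(u^*)\ge0.15>0$, so $u^*$ lies on the path from $c_F$ to $t_i$ for some $i\in F$. Thus the label of $u^*$ belongs to $\Lambda(F)$.

This label therefore has score at least $0.9r$. The second half of the input is independent of $j$ and of the marks, so Theorem~\ref{thm:select} applies after conditioning on them. We have used five events, each failing with probability at most $0.01$. Hence the output has loss at most $3\alpha$ with probability at least $0.95>15/16$.
\end{proof}

\section{Lower Bounds (Proof of Proposition~\ref{prop:lower})}\label{sec:lower}

The stability of the two classes below was determined in~\cite{CMY23}. We give simple learners in order to record their sample sizes.

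\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For Item 1, consider the thresholds $h_1,\dots,h_{T+1}$ on $[T]$, where $h_i(x)=+1$ exactly when $x\ge i$. Let $\sigma=\alpha/(2T+2)$ and $e(i)=\Pr_\cD[x\ge i,\ y=-1]$. From $m=O(\sigma^{-2})=O(T^2)$ examples, with probability at least $0.9$, every empirical value $\hat e(i)$ differs from $e(i)$ by less than $\sigma/2$. The learner returns $h_i$ for the least $i$ with $\hat e(i)\le i\sigma$.

Assume that the estimates are this accurate. The returned index is at most the index of the target, so the loss is $e(i)\le i\sigma+\sigma/2\le\alpha$. The sequence $e(i)-i\sigma$ decreases by at least $\sigma$ in each step, so $\cD$ determines the outcome of all the tests but at most one. Hence only two outputs are possible, and one accurate hypothesis has probability at least $0.45$. On the other hand, Alon, Livni, Malliaris and Moran~\cite[Theorem 1]{ALMM19} prove that private learning of these thresholds with the stated parameters needs $\Omega(\log^*T)=\Omega(\log^*m)$ examples.

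For Item 2, take all binary labelings of $d$ points. This class has VC dimension $d$, so it needs $\Omega(d)$ examples even without privacy. Let $\sigma=\alpha/(2d(d+1))$. The stable learner draws $\tau$ uniformly from $\{\sigma,2\sigma,\dots,(d+1)\sigma\}$. It outputs the observed label on each point of empirical mass at least $\tau$, and $+1$ elsewhere.

At least one of the $d+1$ values of $\tau$ is at distance at least $\sigma/2$ from all $d$ true masses. With $O(\sigma^{-2})=\poly(d)$ examples, every mass is estimated with error less than $\sigma/2$ with probability at least $0.9$. When both events occur, the output is a fixed hypothesis of loss at most $d\tau\le\alpha$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Several questions remain open.

\begin{enumerate}
\item {\bf A Log-Star Bound for Every $\eta$.} Do $\poly(1/\eta,\log^*m)$ examples always suffice? A positive answer would give a form of the question in~\cite{BLM20} that survives the counterexample of~\cite{ST26}. Our proof of Theorem~\ref{thm:logstar} uses the linear order of the vertices along a path, and we know no substitute for it in higher dimensions.
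\item {\bf The Dependence on $\eta$.} The right exponent of $1/\eta$ in Theorem~\ref{thm:main} lies between one and two.
\item {\bf The Sample Size of Optimally Stable Learners.} How large must $m$ be, in terms of the domain size, if $1/\eta$ may exceed its optimal value polynomially? Whenever $m$ can be taken polylogarithmic in $|X|$, Theorem~\ref{thm:main} gives a private learner with $\poly(1/\eta)\cdot\log\log|X|$ examples.
\item {\bf Running Time.} Our learner searches through all small faces of the simplex. Can a coincidence be found with only $\poly(m,1/\eta)$ calls to the stable learner?
\end{enumerate}

\end{document}
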